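# The Optimal Sample Complexity of Non-adaptive Robust One-bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how many non-adaptive one-bit measurements are needed to recover an $s$-sparse unit vector in $\mathbb R^d$ to error $\epsilon$ when the link between a linear measurement and its bit is unknown. The link may be any measurable function that has correlation at least $\gamma$ with a Gaussian input of standard deviation $\sigma\le1$. The measurement matrix may have any distribution whose energy is at most that of a standard Gaussian matrix. Recovery must succeed with probability $0.9$ for each fixed signal and link. For $s\ge3$, $\gamma\le1/\sqrt\pi$ and $\epsilon$ below a universal constant, the sample complexity is of order
$$\frac{s}{\gamma^2}\left[\frac1\epsilon+\frac{\sigma}{\epsilon^2}+\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\log\frac{ed}{s}\right].$$
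A polynomial-time algorithm attains it knowing $s$, $\gamma$ and $\sigma$, but not the link. As a consequence, the oracle sample complexity is attainable for all signals, however weak their entries, exactly when $\max(\sigma,\epsilon)=O(1/\log(ed/s))$.

## 1. Introduction

One-bit compressed sensing (Boufounos & Baraniuk, 2008) seeks an $s$-sparse unit vector $\mathbf x^*\in\mathbb R^d$ from one bit per linear measurement. In the robust model of Plan & Vershynin (2013), the bits $y_i\in\{-1,1\}$ are independent given the measurement vectors $\mathbf u_i$, and
$$\mathbb E(y_i\mid \mathbf u_1,\dots,\mathbf u_n)=\theta(\langle\mathbf u_i,\mathbf x^*\rangle),\qquad i=1,\dots,n. \tag{1.1}$$
The link $\theta:\mathbb R\to[-1,1]$ is unknown. It is only assumed that $\mathbb E[\theta(g)g]\ge\gamma$ for a standard Gaussian $g$.

With Gaussian measurements, $O(s\log d/(\gamma\epsilon)^2)$ bits give error $\epsilon$. Zhu & Gu (2015) removed the logarithm from the error bound for *strong* signals, whose nonzero entries all exceed a threshold. Their estimator then does as well as an oracle that knows the support. This leaves two questions. Can weak signals enjoy the oracle rate too? And how low can the sample complexity go when the link is unknown?

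We answer both, allowing the distribution of the measurements to be chosen. To record the scale at which the link is informative, let
$$\Theta(\gamma,\sigma)=\{\theta:\mathbb R\to[-1,1]\ \text{measurable}:\ \mathbb E[\theta(\sigma g)g]\ge\gamma\},\qquad 0<\sigma\le1 .$$
The case $\sigma=1$ is the model above. Gaussian or logistic noise of level $\sigma$ before quantization gives a link in $\Theta(\gamma,\sigma)$ with constant $\gamma$. Flipping signs with probability $q<1/2$ gives a link in $\Theta((1-2q)\sqrt{2/\pi},\sigma)$ for every $\sigma$. The class also contains links that are neither monotone nor continuous.

Write $L=\log(ed/s)$ and $\eta=\max(\sigma,\epsilon)$. For non-adaptive designs with at most Gaussian energy, and in the parameter range given in the abstract, our contributions are the following.

- We give a design and a polynomial-time decoder that use $O\big(s\eta(1+\eta L)/(\gamma\epsilon)^2\big)$ measurements. They succeed with probability $0.9$ for each sparse signal and each link in $\Theta(\gamma,\sigma)$, with no magnitude assumption.
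- We prove a matching lower bound for all designs. It holds for one known link, Gaussian noise followed by sign flips. An arbitrary unknown link is therefore no harder than this one.
- We show that the sample complexity is of order $s\eta/(\gamma\epsilon)^2$ when the decoder is told the support. Not knowing the support thus costs a factor of order $1+\eta L$. With standard Gaussian rows, at least order $L$ times the oracle sample complexity is needed.
- In the original model $\sigma=1$, we obtain the optimal trade-off between measurements and energy. If energy is unrestricted, the sample complexity is of order $(s/\epsilon+sL)/\gamma^2$.

Section 2 discusses earlier work and Section 3 presents the method. Section 4 contains the main results with their proofs, Section 5 draws consequences, and Section 6 concludes.

## 2. Related Work

For an unknown link and Gaussian measurements, Plan & Vershynin (2013) obtained a sample complexity proportional to $\epsilon^{-4}$. Zhang et al. (2014) and Plan et al. (2017) improved it to $s\log d/\epsilon^2$ and $sL/\epsilon^2$, and Zhu & Gu (2015) treated strong signals. Recent work strengthens Gaussian guarantees to uniform or instance-optimal ones (Abdalla et al., 2026; Chen & Maleki, 2026).

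Faster rates are known for particular links. Without noise, Gaussian measurements achieve $sL/\epsilon$ up to further logarithms (Jacques et al., 2013; Matsumoto & Mazumdar, 2022). The dependence $1/\epsilon+\sigma/\epsilon^2$ appears, up to logarithms, in logistic and probit regression with Gaussian covariates (Hsu & Mazumdar, 2024; Kuchelmeister & van de Geer, 2024). In the sparse version it is multiplied by $sL$ (Matsumoto & Mazumdar, 2025).

Closest to our design are schemes that find the support with sparse rows (Haupt & Baraniuk, 2011). Flodin et al. (2019) append Gaussian rows and obtain $O(sL+(s/\epsilon)\log(s/\epsilon))$ measurements for noiseless recovery of random signals. These schemes rely on knowing how a bit responds to an isolated entry, which is not available in (1.1). As for lower bounds, Acharya et al. (2017) prove $\Omega(sL+s/\epsilon)$ for noiseless uniform recovery. Candès & Davenport (2013) prove $\Omega(sL\sigma^2/\epsilon^2)$ for unquantized measurements, and one part of our lower bound follows their argument.

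We use three known ideas. Gaussian correlations point along the signal whatever the link (Brillinger, 1982). Samples can be reweighted around a current estimate, as in structural adaptation (Hristache et al., 2001) and Gaussian localization (Diakonikolas et al., 2018). A random shift of the inputs creates a nonzero first correlation (Cornacchia et al., 2025). The main new ingredient is a screening procedure for arbitrary links, built on the maximum principle of Lemma 4.2.

## 3. The Proposed Method

### 3.1. Background

A *design* is a random matrix $\mathbf U\in\mathbb R^{n\times d}$, drawn before any bit is seen, with $\mathbb E\|\mathbf U\|_F^2\le nd$. Its rows may be dependent. The decoder sees the bits and the random variables from which $\mathbf U$ was built. Design and decoder may depend on $(d,s,\epsilon,\gamma,\sigma)$.

Let $n^*$ be the least $n$ for which some design and decoder achieve
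$$\mathbb P(\|\widehat{\mathbf x}-\mathbf x^*\|_2\le\epsilon)\ge0.9$$
for every $s$-sparse unit $\mathbf x^*$ and every $\theta\in\Theta(\gamma,\sigma)$. Define $n_O^*$ in the same way, except that the decoder, but not the design, is told $S=\operatorname{supp}(\mathbf x^*)$.

Throughout, $\epsilon,\gamma,\sigma\in(0,1]$. The letters $c,C$ denote positive universal constants, and $C_0$ is a sufficiently large one. We write $\mathbf x_T$ for $\mathbf x$ with the entries outside $T$ set to zero. We often use
$$\big\|\mathbf v/\|\mathbf v\|_2-\mathbf x^*\big\|_2\le2\|\mathbf v-\mathbf x^*\|_2 .\tag{3.1}$$

We write the measurement vectors as $\mathbf u=\sigma\mathbf a$ and call $\mathbf a$ a *row*. Its *cost* is $1+\sigma^2\mathbb E\|\mathbf a\|_2^2/d$. Rows of total cost at most $n$ form a design of size $n$ after padding with zero rows, so it suffices to bound costs.

Let $B$ be the largest power of two with $B\le1/\eta$. Then $B\ge1$, $\sigma B\le1$ and $B\epsilon\le1$. Define
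$$\kappa(v)=v^{-1/2}\,\mathbb E[\theta(\sigma\sqrt v\,g)\,g].$$
All that we know about this function is $\kappa(1)\ge\gamma$ and $|\kappa(v)|\le v^{-1/2}$. If $(Z,W)$ is centered and jointly Gaussian with $\operatorname{Var}Z>0$, regressing $W$ on $Z$ gives
$$\mathbb E[\theta(\sigma Z)W]=\kappa(\operatorname{Var}Z)\operatorname{Cov}(Z,W).\tag{3.2}$$

### 3.2. Reweighted Correlations

A *spiked row at scale $b$* is
$$\mathbf a=b\,\mathbf g+A\,(\xi_j\omega_j)_{j\le d},\qquad A=2B\sqrt s,$$
where $\mathbf g,\boldsymbol\omega\sim N(0,\mathbf I_d)$, the $\xi_j$ are Bernoulli with mean $p=1/(4s)$, and all are independent. Thus $\mathbb E\|\mathbf a\|_2^2=(b^2+B^2)d$. A *plain row at scale $b$* is the same with $\boldsymbol\xi=0$.

Fix a unit vector $\mathbf h$ and a set $T\subseteq[d]$. Put $\alpha=\langle\mathbf h,\mathbf x^*\rangle$. For each row let
$$z=\langle\mathbf g,\mathbf h\rangle,\qquad \chi=\mathbf 1\{\xi_j=0\text{ for all }j\in T\},\qquad V=A^2\sum_{j\notin T}\xi_j(x_j^*)^2 .$$
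For $0<\rho\le1$ define
$$w_\rho(z)=\rho^{-1}e^{-(\rho^{-2}-1)z^2/2},\qquad f_\rho(z)=w_\rho(z)\,z/\rho,\qquad v(\rho)=b^2(1-\alpha^2+\rho^2\alpha^2).$$
Finally let $F(v)=\mathbb E\,\kappa(v+V)$ and, for spiked rows, $F_j(v)=\mathbb E[\kappa(v+V)\mid\xi_j=1]$.

**Lemma 3.1.** *With $v=v(\rho)$,*
$$\mu(\rho):=\mathbb E[\chi\,y f_\rho(z)]=b\rho\alpha\,(\mathbb E\chi)\,F(v).\tag{3.3}$$
*For plain rows and an orthogonal projector $\mathbf P$ with $\mathbf P\mathbf h=0$,*
$$\alpha\rho\,\mathbb E[y\,w_\rho(z)\mathbf P\mathbf g]=\mu(\rho)\,\mathbf P\mathbf x^*.\tag{3.4}$$
*For spiked rows and $j\notin T$, put $X_j=\chi yf_\rho(z)(\xi_j/p-1)$ and $Y_j=\chi yw_\rho(z)\,\omega_j\xi_j/p$. Then*
$$\mathbb EX_j=b\rho\alpha\,(\mathbb E\chi)\,(F_j(v)-F(v)),\qquad \mathbb EY_j=Ax_j^*\,(\mathbb E\chi)\,F_j(v).\tag{3.5}$$

*Proof.* The weight $w_\rho$ is the density of $N(0,\rho^2)$ with respect to $N(0,1)$. Condition on $\boldsymbol\xi$ with $\chi=1$ and reweight by $w_\rho(z)$. Then $Z=\langle\mathbf a,\mathbf x^*\rangle$ is Gaussian with variance $v+V$. Its covariances with $z$, $\mathbf P\mathbf g$ and $\omega_j$ are $b\rho^2\alpha$, $b\mathbf P\mathbf x^*$ and $A\xi_jx_j^*$. Apply (3.2) and average over $\boldsymbol\xi$, noting that $\chi$ is independent of $(\xi_j)_{j\notin T}$. □

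Since $\mu(\rho)$ may vanish for a given $\rho$, we search for a good value. Given $N$ independent rows of one type, let $D(\rho)$ be the sample mean of $\chi yf_\rho(z)$. A *scan below $\rho_0$* returns the maximizer $\widehat\rho$ of $|D|$ over a grid covering $[\rho_0/8,\rho_0]$ with spacing at most $10^{-6}\gamma$ in $\log\rho$.

**Lemma 3.2.** *Let $\rho_0\le1$. We have $|\mu|\le1$, and the maximum of $|\mu|$ over the grid is within $10^{-5}\gamma$ of its maximum over the interval. Moreover,*
$$\mathbb E\sup_{\rho\in[\rho_0/8,\rho_0]}|D(\rho)-\mu(\rho)|^2\le\frac{C}{N\rho_0}.$$

*Proof.* We have $\rho\,\partial_\rho f_\rho=(z^2/\rho^2-2)f_\rho$, and $z/\rho$ is standard Gaussian under the weight $w_\rho$. Since $\mathbb E[g^2(g^2-2)^2]=7$, we get $\mathbb E|f_\rho|\le1$ and $\mathbb E|\rho\,\partial_\rho f_\rho|\le\sqrt7$. This proves the first two claims.

Since $w_\rho\le1/\rho$, we also get $\mathbb Ef_\rho^2\le1/\rho$ and $\mathbb E(\rho\,\partial_\rho f_\rho)^2\le7/\rho$. Bound the supremum by $|D-\mu|(\rho_0)+\int_{\rho_0/8}^{\rho_0}|(D-\mu)'|\,d\rho$ and apply Minkowski's inequality. □

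### 3.3. Screening and Refinement

The method has two parts. Screening finds a set $T$ that carries almost all of $\mathbf x^*$, and refinement estimates the signal on $T$. All batches of rows are independent and are drawn in advance. Only the decoding is sequential.

In screening, the spikes magnify weak entries. They also add the random variance $V$, and for an arbitrary link this can cancel the correlation completely: $F(1)$ may be zero. We will show that the correlation then reappears at a larger scale. There it exposes the entries that make $V$ large. Discarding the rows that spike those entries reduces $V$ and lets us move down in scale.

Screening takes a parameter $M\ge d/s$. For powers of two $\beta,b$ with $1\le\beta\le B$ and $b\ge\beta$, set
$$\lambda=10^{-4}\gamma\,\frac{b^3}{\beta^2},\qquad r=\frac{\beta\epsilon}{16},\qquad K=\frac{b}{Br},\qquad t=\frac{\lambda}{16K},$$
$$\Lambda=\log(1000MB^2b^2),\qquad N=\lceil C_0s\Lambda/t^2\rceil .$$
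Let $\mathcal I$ be the finite set of such pairs with $\lambda\le1$. Note that $K\ge16b/\beta$.

**Algorithm 1** (Screening)

1. Average $y\mathbf a$ over $\lceil C_0sL/\gamma^2\rceil$ plain rows at scale 1. Keep the $s$ entries of largest magnitude and normalize to get $\mathbf h$. Set $T=\emptyset$.
2. For each $(\beta,b)\in\mathcal I$, in decreasing order of $\beta$, take $2N$ spiked rows at scale $b$.
   - Scan below $1$ using the first $N$ rows. The pair *passes* if $|D(\widehat\rho)|\ge\lambda/2$.
   - If it passes, compute the sample means $\bar X_j,\bar Y_j$ at $\widehat\rho$ from the other $N$ rows, for all $j\notin T$. Then add to $T$ every $j$ with $\max(|\bar X_j|,|\bar Y_j|)\ge t$.
3. Output $T$.

For refinement let $N_b=\big\lceil C_0\,s\sqrt{b/B}\,/(\gamma^2B\epsilon^2)\big\rceil$.

**Algorithm 2** (Refinement on $T$)

1. Average $y\mathbf a_T$ over $N_1$ plain rows at scale 1, and normalize to get $\mathbf h$.
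2. For $b=2,4,\dots,2B$, take $2N_b$ plain rows at scale $b$.
   - Scan below $2/b$ using the first $N_b$ rows.
   - Let $\mathbf P$ project onto the vectors supported in $T$ and orthogonal to $\mathbf h$. From the other $N_b$ rows compute the sample means $\bar D$ of $yf_{\widehat\rho}(z)$ and $\bar{\mathbf G}$ of $yw_{\widehat\rho}(z)\mathbf P\mathbf g$.
   - Replace $\mathbf h$ by the normalization of $\mathbf h'=\mathbf h+\widehat\rho\,\bar{\mathbf G}/\bar D$.
3. Output $\mathbf h$.

Our estimator $\widehat{\mathbf x}$ is Algorithm 2 applied to the output of Algorithm 1. The oracle estimator $\widehat{\mathbf x}_O$ is Algorithm 2 applied to $S$. If a division by zero occurs, the output is arbitrary. Decoding takes $O(n(d+1/\gamma))$ operations.

**Remark 3.3.** With $T=S$, step 1 of Algorithm 2 is the oracle estimator of Zhu & Gu (2015). In step 2 the unknown factor $\kappa$ cancels in the ratio $\bar{\mathbf G}/\bar D$, so even its sign is irrelevant.

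## 4. Main Results

### 4.1. Oracle Property for Strong Signals

Three lemmas lead to both upper bounds. In them $\mathbf x^*$ is any $s$-sparse unit vector and $\theta$ is any link in $\Theta(\gamma,\sigma)$.

**Lemma 4.1.** *Algorithm 2 has cost at most $Cs\eta/(\gamma\epsilon)^2$. If $|T|\le2s$ and $\|\mathbf x^*_{T^c}\|_2\le\epsilon/16$, its output is within $\epsilon$ of $\mathbf x^*$ with probability at least $0.95$.*

*Proof.* Each row costs at most $5$, and the $N_b$ grow geometrically. This gives the cost.

We show that stage $b$, given that the earlier stages succeeded, ends with
$$\|\mathbf h-\mathbf x^*\|_2\le\frac\epsilon8\Big(1+\frac Bb\Big)\tag{4.1}$$
except with probability at most
$$\frac{Csb}{N_b(\gamma B\epsilon)^2}\le\frac C{C_0}\sqrt{b/B}.\tag{4.2}$$
These probabilities sum to at most $0.05$, and (4.1) at $b=2B$ proves the lemma.

At $b=1$, the average divided by $\kappa(1)$ has mean $\mathbf x_T^*$ by (3.2). Its mean squared deviation is at most $2s/(N_1\gamma^2)$. So it is within $B\epsilon/16$ of $\mathbf x^*_T$ except with probability (4.2), and (3.1) gives (4.1).

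Let $b\ge2$. The previous stage gives $\|\mathbf h-\mathbf x^*\|_2\le B\epsilon/(2b)\le1/(2b)$. Hence $\alpha\ge1/2$ and $b^2(1-\alpha^2)\le1/4$. The equation $v(\rho)=1$ therefore has a solution with $b\rho\alpha\in[\sqrt3/2,1]$. This solution lies in the scanned interval, and (3.3) gives $\mu(\rho)\ge\sqrt3\gamma/2$ there.

By Lemma 3.2, $\sup|D-\mu|\le\gamma/8$ except with probability (4.2). On this event $\mu:=\mu(\widehat\rho)$ satisfies $|\mu|\ge\gamma/2$.

Now condition on $\widehat\rho\in[1/(4b),2/b]$. Since $\mathbf P\mathbf g$ is independent of $z$,
$$\operatorname{Var}\bar D\le\frac1{N_b\widehat\rho},\qquad \mathbb E\|\bar{\mathbf G}-\mathbb E\bar{\mathbf G}\|_2^2\le\frac{2s}{N_b\widehat\rho}.$$
By Chebyshev's inequality, except with probability (4.2),
$$|\bar D-\mu|\le\frac{\gamma B\epsilon}{100},\qquad \widehat\rho\,\|\bar{\mathbf G}-\mathbb E\bar{\mathbf G}\|_2\le\frac{\gamma B\epsilon}{100\,b}.$$
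In particular $|\bar D|\ge\gamma/4$. As $\mathbf h$ is supported in $T$, we have $\mathbf x^*_T=\alpha\mathbf h+\mathbf P\mathbf x^*$. So (3.4) gives
$$\alpha\mathbf h'-\mathbf x_T^*=\frac{\alpha\widehat\rho\,(\bar{\mathbf G}-\mathbb E\bar{\mathbf G})+(\mu-\bar D)\,\mathbf P\mathbf x^*}{\bar D}.$$
Since $\|\mathbf P\mathbf x^*\|_2\le1/(2b)$, this vector has norm at most $B\epsilon/(16b)$. Now (3.1) gives (4.1). □

The next lemma says that the spikes cannot cancel the correlation at all scales. It also says that if the correlation reappears only at a very large scale, it must be strong there.

**Lemma 4.2.** *Let $V\ge0$ satisfy $\mathbb P(V>0)\le1/4$ and $\mathbb EV\le\beta_0^2$, where $\beta_0\ge1$. Then some $v\ge1$ satisfies*
$$|\mathbb E\,\kappa(v+V)|\ge\frac{\gamma}{72}\max\Big(1,\frac v{\beta_0^2}\Big).$$

*Proof.* Let $\ell(v)=8+v/\beta_0^2$ and $m=\sup_{v\ge1}|\kappa(v)|/\ell(v)$. Then $\gamma/9\le m<\infty$. Choose $v\ge1$ with $|\kappa(v)|\ge\frac23m\,\ell(v)$. We have
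$$\mathbb E[\ell(v+V);\,V>0]\le\tfrac14\ell(v)+1\le\tfrac38\ell(v).$$
Splitting according to whether $V=0$,
$$|\mathbb E\,\kappa(v+V)|\ge\tfrac34\cdot\tfrac23\,m\,\ell(v)-\tfrac38\,m\,\ell(v)\ge\tfrac{\gamma}{72}\,\ell(v).\qquad\square$$

**Lemma 4.3.** *Algorithm 1 has cost at most*
$$C\,\frac{s\,(\eta+\eta^2\log(eM))}{\gamma^2\epsilon^2}.$$
*With probability at least $0.97$, its output satisfies $|T|\le2s$ and $\|\mathbf x^*_{T^c}\|_2\le\epsilon/16$. If $M=d$ and $\min_{j\in S}|x^*_j|\ge\epsilon/\sqrt s$, then $T=S$ with probability at least $0.97$.*

*Proof.* **Cost.** A spiked row costs at most $2+b^2/B^2$, and $t$ is a constant multiple of $\gamma B\epsilon\,b^2/\beta$. For fixed $\beta\le B$, summing over powers of two gives
$$\sum_{b\ge\beta}\frac{\beta^2}{b^4}\Big(2+\frac{b^2}{B^2}\Big)\Lambda\le\frac{C\log(eMB)}{\beta^2}.$$
Summing over $\beta$, the total cost is at most $Cs\log(eMB)/(\gamma B\epsilon)^2$. This also covers step 1, because $M\ge d/s$. The stated bound follows from $\log B\le B$ and $1/B<2\eta$.

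**The initial direction.** In step 1, $\mathbb E[y\mathbf a]=\kappa(1)\mathbf x^*$. For each unit $\mathbf v$, the variable $y\langle\mathbf a,\mathbf v\rangle$ has the modulus of a standard Gaussian, so it is sub-Gaussian. Take a union bound over $1/2$-nets of the unit spheres of all coordinate subspaces of dimension at most $2s$. With probability $0.995$, the error of the average has norm at most $\gamma/32$ on every set of at most $2s$ coordinates.

Keeping the $s$ largest entries at most doubles this error. By (3.1), $\|\mathbf h-\mathbf x^*\|_2\le1/8$. We condition on this event, so $\alpha\ge1/2$ and $1-\alpha^2\le1/64$. The estimates for each pair below hold conditionally on all rows used before it.

**The scans.** By Lemma 3.2, the event $\sup|D-\mu|\le\lambda/4$ fails with probability at most
$$\frac C{N\lambda^2}\le\frac{C\beta^2}{C_0\Lambda b^2}.$$
There are at most $1+\log_2B\le\Lambda$ values of $\beta$. So the event holds for all pairs with probability $0.995$. On it, the following two statements hold.

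- (a) A pair that passes has $|\mu(\widehat\rho)|\ge\lambda/4$.
- (b) A pair with $\max_{\rho\in[1/8,1]}|\mu(\rho)|\ge\lambda$ passes.

**False inclusions.** We have $|X_j|\le64|z|\,|\xi_j/p-1|$ and $|Y_j|\le8|\omega_j|\xi_j/p$. Their $k$th absolute moments are thus at most $C^kk!\,s^{k-1}$. For large $C_0$, Bernstein's inequality gives
$$\mathbb P(|\bar X_j-\mathbb EX_j|\ge kt)\le2e^{-\Lambda k^2}\qquad(1\le k\le K),\tag{4.3}$$
and the same for $\bar Y_j$. Here we used $Kt\le1$.

If $j\notin S$, both means vanish by (3.5), so a given pair adds $j$ with probability at most $4e^{-\Lambda}$. Since $\sum_{\mathcal I}b^{-2}\le2$, we get $\mathbb E|T\setminus S|\le0.008\,d/M$. Hence $|T|\le2s$ with probability $0.992$. If $M=d$, then $T\subseteq S$ with that probability.

**The effect of a pass.** Suppose a pair passes with $|\mu(\widehat\rho)|\ge\lambda/4$. For $j\notin T$ put $k_j=2\sqrt s\,|x_j^*|/r$, so that $A|x_j^*|/b=k_j/K$. At $v=v(\widehat\rho)$, either $|F_j-F|\ge|F|/2$ or $|F_j|\ge|F|/2$. By (3.3) and (3.5), in both cases
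$$\max(|\mathbb EX_j|,|\mathbb EY_j|)\ge\frac{|\mu(\widehat\rho)|}{2}\min\Big(1,\frac{k_j}K\Big)\ge2t\min(k_j,K).$$
By (4.3), an index with $k_j\ge1$ is missed with probability at most $2e^{-\Lambda\min(k_j,K)^2}$.

The indices with $k_j<1$ carry squared norm at most $r^2/4$. Since $k^2e^{-\Lambda k^2}\le e^{-\Lambda}$ for $k\ge1$, the expected squared norm of the other missed entries is at most
$$\frac{r^2}2e^{-\Lambda}+2e^{-\Lambda K^2}\le\Big(\frac{r^2}{2}+\frac2{K^2}\Big)e^{-\Lambda}\le3B^2r^2e^{-\Lambda}.$$
By Markov's inequality it exceeds $3r^2/4$ with probability at most $0.004\,b^{-2}$. So, except on a further event of probability $0.008$:

- (c) After a pair $(\beta,b)$ passes, $\|\mathbf x^*_{T^c}\|_2\le\beta\epsilon/16$.

**The last pass has $\beta=1$.** Work on the intersection of the events above. Let $T$ be the final set, with its variable $V$. Then $\mathbb P(V>0)\le sp=1/4$, $\mathbb EV=B^2\|\mathbf x^*_{T^c}\|_2^2$ and $\mathbb E\chi\ge1/2$.

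Suppose the claim is false. If no pair passed, put $\beta_0=B$. Otherwise the last pair to pass has first coordinate $\beta'\ge2$, and we put $\beta_0=\beta'/2$. In both cases $\mathbb EV\le\beta_0^2$, using (c) in the second. Also, every pair with $\beta\le\beta_0$ was processed with this same set $T$ and did not pass.

Take $v$ from Lemma 4.2, and let $b\ge1$ be the power of two with $b^2/4<v\le b^2$. At scale $b$ we have $v(1/8)\le b^2/32$ and $v(1)=b^2$. So $v=v(\rho)$ for some $\rho\in[1/8,1]$. With $\beta=\min(b,\beta_0)$, equation (3.3) gives
$$|\mu(\rho)|\ge\frac b{32}\cdot\frac{\gamma}{288}\max\Big(1,\frac{b^2}{\beta_0^2}\Big)\ge10^{-4}\gamma\frac{b^3}{\beta^2}=\lambda .$$
Since $|\mu|\le1$, the pair $(\beta,b)$ belongs to $\mathcal I$. By (b) it passed, a contradiction.

So a pair with $\beta=1$ passes, and (c) gives $\|\mathbf x^*_{T^c}\|_2\le\epsilon/16$. Under the magnitude condition, every $j\in S$ has $k_j\ge1$ when $\beta=1$. With $M=d$, the probability that such a pass misses an index of $S$ is at most $\sum_b2se^{-\Lambda}\le0.003$. All the failure probabilities add up to less than $0.03$. □

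We can now state the oracle property.

**Theorem 4.4.** *Let $\epsilon/\sqrt s\le\nu\le1/\sqrt s$. Run Algorithm 1 with accuracy $\nu\sqrt s$ and $M=d$, and Algorithm 2 with accuracy $\epsilon$. The resulting design has size*
$$n\le C\,\frac{s\eta}{\gamma^2\epsilon^2}+C\Big(s+\frac{\sigma^2}{\nu^2}\Big)\frac{\log(ed)}{\gamma^2}.$$
*For each $\theta\in\Theta(\gamma,\sigma)$ and each $s$-sparse unit $\mathbf x^*$ with $\min_{j\in S}|x_j^*|\ge\nu$, with probability at least $0.92$ we have $T=S$, $\widehat{\mathbf x}=\widehat{\mathbf x}_O$ and $\|\widehat{\mathbf x}-\mathbf x^*\|_2\le\epsilon$.*

*Proof.* Apply Lemma 4.3 with $\epsilon_1=\nu\sqrt s$ and $\eta_1=\max(\sigma,\epsilon_1)$, and then Lemma 4.1. For the size, note that $\eta_1/\epsilon_1^2\le\eta/\epsilon^2$ and $s\eta_1^2/\epsilon_1^2=\max(s,\sigma^2/\nu^2)$. □

### 4.2. Sample Complexity for General Signals

Without a magnitude condition the support cannot be found exactly, but Lemma 4.1 does not need it.

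**Theorem 4.5.** *With $M=d/s$, our design has size*
$$n\le C\,\frac{s\eta\,(1+\eta L)}{\gamma^2\epsilon^2}.$$
*For each $s$-sparse unit $\mathbf x^*$ and each $\theta\in\Theta(\gamma,\sigma)$, we have $\|\widehat{\mathbf x}-\mathbf x^*\|_2\le\epsilon$ with probability at least $0.92$.*

*Proof.* The rows of Algorithm 2 are independent of $T$. Condition on the event of Lemma 4.3, apply Lemma 4.1, and add the two costs. □

### 4.3. Lower Bounds for All Designs

Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. For $\gamma\le1/\sqrt\pi$ define
$$\theta_\circ(z)=\sqrt\pi\,\gamma\,\big(2\Phi(z/\sigma)-1\big).$$
Integration by parts gives $\mathbb E[\theta_\circ(\sigma g)g]=\gamma$, so $\theta_\circ\in\Theta(\gamma,\sigma)$. This link forms $y^\circ=\operatorname{sign}(z+\sigma g)$ and then flips it with probability $(1-\sqrt\pi\gamma)/2$. We first bound the mutual information in one bit.

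**Lemma 4.6.** *Fix $z\in\mathbb R$, let $\Delta$ be random, and let $y\in\{-1,1\}$ have conditional mean $\theta_\circ(z+\Delta)$. Then*
$$I(\Delta;y)\le C\gamma^2\min(1,\mathbb E\Delta^2/\sigma^2).\tag{4.4}$$
*If $\mathbb E\Delta^4\le3\delta^4$, then also*
$$I(\Delta;y)\le\frac{C\gamma^2\delta^2}{\delta^2+\sigma^2+z^2}.\tag{4.5}$$

*Proof.* Flipping a bit with probability $q$ multiplies its mutual information with any other variable by at most $(1-2q)^2$ (Ahlswede & Gács, 1976). Hence $I(\Delta;y)\le\pi\gamma^2I(\Delta;y^\circ)$. By scaling we may take $\sigma=1$.

Let $\mathrm{KL}(a)$ be the divergence of $\mathrm{Bernoulli}(\Phi(z+a))$ from $\mathrm{Bernoulli}(\Phi(z))$. Then $I(\Delta;y^\circ)\le\mathbb E\,\mathrm{KL}(\Delta)$. Data processing from Gaussians gives $\mathrm{KL}(a)\le a^2/2$. Together with $I\le\log2$, this proves (4.4).

For $|a|\le|z|/10$, bounding the divergence by $\chi^2$ gives
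$$\mathrm{KL}(a)\le\frac{a^2\phi(0.9z)^2}{\Phi(z)\Phi(-z)}\le\frac{Ca^2}{1+z^2}.$$
For $|a|>|z|/10$ we have $1+z^2\le1+100a^2$. So $\mathrm{KL}(a)\le C(a^2+a^4)/(1+z^2)$ for all $a$, which proves (4.5) when $\delta\le1$.

When $\delta>1$, the bit $y^\circ$ differs from $\operatorname{sign}z$ with probability at most $\mathbb P(|\Delta+g|\ge|z|)\le48\delta^4/z^4$. The binary entropy of $q$ is at most $2\sqrt q$. Hence $I(\Delta;y^\circ)\le C\min(1,\delta^2/z^2)$, which proves (4.5). □

If $z$ has a density bounded by $C/\tau$, the average of the right side of (4.5) is at most
$$C\gamma^2\tau^{-1}\min(\delta,\delta^2/\sigma).\tag{4.6}$$

**Theorem 4.7.** *There is a universal $\epsilon_0>0$ with the following property. Let $3\le s\le d$, $\gamma\le1/\sqrt\pi$ and $\epsilon\le\epsilon_0$. Suppose that, for the known link $\theta_\circ$, a design and decoder achieve error $\epsilon$ with probability $0.9$ for each $s$-sparse unit signal. Then:*

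1. *$n\ge c\,s\eta/(\gamma\epsilon)^2$, even if the decoder is told the support.*
2. *If the decoder is not told the support, $n\ge c\,s\eta^2L/(\gamma\epsilon)^2$.*
3. *If in addition every $\mathbf u_i$ has law $N(0,\mathbf I_d)$, then $n\ge c\,s\eta L/(\gamma\epsilon)^2$.*

*Proof.* We draw $\mathbf x^*=\sqrt{1-r^2}\,\mathbf x_0+r\mathbf v$ independently of the design, where $\mathbf x_0,\mathbf v$ are orthonormal and $r\le1/2$. We reveal $\mathbf x_0$ to the decoder. Let $I$ be the mutual information between $\mathbf v$ and the bits, given $\mathbf x_0$ and the design.

The bits are conditionally independent. So $I$ is at most the sum of the informations in the single bits, to which Lemma 4.6 applies with
$$z_i=\sqrt{1-r^2}\,\langle\mathbf u_i,\mathbf x_0\rangle,\qquad \Delta_i=r\langle\mathbf u_i,\mathbf v\rangle .$$
A successful decoder locates $\mathbf v$ within $\epsilon/r$. If every ball of that radius has conditional probability at most $q$ given $\mathbf x_0$, Fano's inequality gives
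$$I\ge0.9\log(1/q)-\log2 .\tag{4.7}$$

*Part 1.* Let $S$ index the $s$ columns of least expected energy, and put $\tau_i=\|(\mathbf u_i)_S\|_2/\sqrt s$. Then $\sum_i\mathbb E\tau_i^2\le n$, so $\sum_i\mathbb E\tau_i\le n$. Let $(\mathbf x_0,\mathbf v)$ be a uniformly random orthonormal pair in $\mathbb R^S$.

Given $\mathbf x_0$, the vector $\mathbf v$ is uniform on a sphere of dimension $s-2$. So we may take $q=(C\epsilon/r)^{s-2}$. Choose $r$ to be a large constant multiple of $\epsilon$, so that $q\le e^{-s}$. Then (4.7) gives $I\ge s/2$.

Given $\mathbf u_i$, the density of $z_i$ is at most $C/\tau_i$, because $s\ge3$. Given also $\mathbf x_0$, we have $\mathbb E\Delta_i^4\le3(2r\tau_i)^4$. Rows with $\tau_i=0$ carry no information. By (4.6),
$$I\le C\gamma^2\sum_i\mathbb E\min(r,\,r^2\tau_i/\sigma)\le Cn\gamma^2\epsilon^2/\eta .$$
This proves part 1. It also proves parts 2 and 3 when $d/s$ is bounded, so we now assume that $d/s$ exceeds a large constant.

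*Part 2.* Take $\mathbf x_0=\mathbf e_1$, $r=4\epsilon$ and $k=s-1$. Let $\mathbf v$ have a uniformly random support of size $k$ in $\{2,\dots,d\}$, with independent uniform entries $\pm k^{-1/2}$. Two such vectors in one ball of radius $1/4$ share at least $k/2$ indices. So we may take $q=2^k(s/d)^{k/2}$, and (4.7) gives $I\ge csL$.

On the other hand,
$$\sum_i\mathbb E\Delta_i^2\le\frac{r^2\,\mathbb E\|\mathbf U\|_F^2}{d-1}\le2nr^2.$$
By (4.4), $I\le Cn\gamma^2\epsilon^2/\eta^2$, which proves part 2.

*Part 3.* Use the prior of part 2, and define $\delta_i$ by $3\delta_i^4=\mathbb E[\Delta_i^4\mid\mathbf u_i]$. Then $\mathbb E\delta_i^4=r^4$. Moreover $\delta_i$ is independent of $z_i$, whose density is bounded by a constant. By (4.6), $I\le Cn\gamma^2\min(r,r^2/\sigma)\le Cn\gamma^2\epsilon^2/\eta$. □

## 5. Consequences

Combining Lemma 4.1 with Theorems 4.5 and 4.7 settles both sample complexities.

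**Corollary 5.1.** *For $3\le s\le d$, $0<\gamma\le1/\sqrt\pi$, $0<\sigma\le1$ and $0<\epsilon\le\epsilon_0$,*
$$n_O^*\asymp\frac{s}{\gamma^2}\Big(\frac1\epsilon+\frac\sigma{\epsilon^2}\Big),\qquad n^*\asymp n_O^*+\frac{sL}{\gamma^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\asymp(1+\eta L)\,n_O^* .$$

The oracle rate thus holds for all signals exactly when $\eta L=O(1)$. Apart from the factor $\gamma^{-2}$, the price of the unknown support is $sL$ bits to name it, plus the $sL\sigma^2/\epsilon^2$ measurements that even unquantized sensing needs. By part 3 of Theorem 4.7, standard Gaussian measurements lose a factor of at least order $\min(L,1/\eta)$.

**The original model.** Keep the assumption $\mathbb E[\theta(g)g]\ge\gamma$ of Zhu & Gu (2015), and allow $\mathbb E\|\mathbf U\|_F^2\le Pnd$ with $P\ge1$. Replacing $\theta(z)$ by $\theta(\sqrt Pz)$ turns this into our problem with $\sigma=P^{-1/2}$. In the range of Corollary 5.1, the optimal sample complexity is therefore of order
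$$\frac s{\gamma^2}\Big(\frac1\epsilon+\frac1{\sqrt P\,\epsilon^2}+L+\frac L{P\epsilon^2}\Big).$$

- At $P=1$, the known bound $sL/(\gamma\epsilon)^2$ for weak signals cannot be improved by any design.
- At $P=L$, every signal attains the strong-signal bound $s/(\gamma\epsilon)^2$, up to the unavoidable additive term $sL/\gamma^2$.
- At $P\ge\epsilon^{-2}$, the dependence on $\epsilon$ falls to $1/\epsilon$ for every link in the class.

**Links without correlation.** Because the method needs no knowledge of the link's shape, it extends to links with zero correlation, such as even ones.

**Corollary 5.2.** *Let $\theta$ be any link that is not almost everywhere constant, and let $\sigma\in(0,1]$. There is $\gamma=\gamma(\theta,\sigma)>0$, independent of $d,s,\epsilon$, with the following property. Given only $(d,s,\epsilon,\gamma,\sigma)$, a design of size $Cs\eta(1+\eta L)/(\gamma\epsilon)^2$ and our decoder recover each $s$-sparse unit signal, up to sign, to error $\epsilon$ with probability at least $0.9$.*

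*Proof.* The function $\psi(a)=\mathbb E[\theta(\sigma(g+a))g]$ is real analytic. Its derivatives at $0$ are the Hermite coefficients of $\theta(\sigma\,\cdot)$ of positive order, so it is not identically zero. Choose $\gamma$ with $\mathbb P(|\psi(g)|\ge\gamma)\ge0.99$.

Add one common vector $\sigma\mathbf g_0$, with $\mathbf g_0\sim N(0,\mathbf I_d)$, to every measurement vector of Theorem 4.5. Padding with $n$ further zero rows restores the energy constraint. The variable $a=\langle\mathbf g_0,\mathbf x^*\rangle$ is standard Gaussian.

If $\psi(a)\ge\gamma$, the data follow (1.1) for the original rows, with link $\theta(\sigma a+\cdot)\in\Theta(\gamma,\sigma)$. If $\psi(a)\le-\gamma$, they follow it with signal $-\mathbf x^*$ and link $\theta(\sigma a-\cdot)\in\Theta(\gamma,\sigma)$. Theorem 4.5 applies in either case. □

## 6. Conclusions

We have found the optimal non-adaptive sample complexity of robust one-bit compressed sensing, simultaneously in the dimension, sparsity, accuracy, correlation and noise scale, together with an efficient algorithm that attains it. With well-chosen measurements, the oracle rate needs no assumption on signal strength once $\max(\sigma,\epsilon)\log(ed/s)$ is bounded.

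Our guarantees hold for each fixed, exactly sparse signal, and the design uses $\gamma$ and $\sigma$. We have not optimized the constants or tested the method numerically. Approximately sparse signals and adaptation to unknown $\gamma$ and $\sigma$ are not treated here.
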